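# On the critical condition number of weighted average fast block Kaczmarz methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case convergence of the weighted average fast block Kaczmarz (WAFBK) method on systems with at most $m$ linearly independent rows and condition number at most a fixed $\kappa$. The weights are assumed to have bounded ratios, as the uniform and non-uniform weights of Li and Shao do. Let $\theta\in[0,1]$ be the relaxation parameter and $M=\min\{m,1/(1-\theta)\}$. If $1<\kappa<1+1/\sqrt2$, the worst-case number of iterations per digit has order $\log M$ for large $M$. If $\kappa>1+1/\sqrt2$, it has order $M$ for suitable fixed two-valued weights whose ratio depends only on $\kappa$. Hence $1+1/\sqrt2$ is the exact critical condition number for this class of weights. For exactly uniform weights, the logarithmic order is also attained, and the order $M$ is proved for $\kappa>1+\sqrt2$.

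**Keywords:** Consistent systems, Weighted average, Block Kaczmarz method, Lower bounds, Condition number

## 1 Introduction

Row projection methods are widely used in tomography, signal processing and data analysis to solve large consistent systems

$$Ax=b,\qquad A\in\mathbb R^{m\times n}.\tag{1.1}$$

Strohmer and Vershynin [10] proved a linear convergence rate for random row selection, and Bai and Wu [1] introduced a greedy threshold. The FDBK method [2] and the FGBK method [12] use all rows above such a threshold in one pseudoinverse-free step. Li and Shao [5] replaced the maximal squared distance in the threshold by a weighted average. A related rule for columns appears in [11].

For the non-uniform weights, Theorem 1 of [5] shows that step $k$ multiplies the squared error by at most

$$1-\theta\,\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\,\frac{\|A_{\mathcal I_k}\|_F^2}{\sigma_{\max}^2(A_{\mathcal I_k})},\tag{1.2}$$

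where $\mathcal I_k$ is the selected block. For independent rows and a fixed condition number, the subtracted term has order $\theta|\mathcal I_k|/m$. A block may consist of one row, so (1.2) alone guarantees only $O(m/\theta)$ iterations per digit. To decide whether this can be improved, one must know how long the blocks can stay small.

The closest lower bound we know is due to Stich, Raj and Jaggi [9]. They gave a quadratic of fixed condition number on which greedy single-coordinate descent never gains more than a constant factor over uniform sampling along a particular run. Greedy single-row Kaczmarz rules are analyzed in [6], and worst-case bounds for the cyclic method are given in [8, 13]. These works do not treat a block determined by an average.

In this paper, we answer the question for matrices of full row rank. Call the weights *$\Gamma$-balanced* if, at every step, the largest is at most $\Gamma$ times the smallest. Put

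$$M=\min\Big\{m,\frac1{1-\theta}\Big\},\qquad \kappa_c=1+\frac1{\sqrt2},$$

with $M=m$ when $\theta=1$. Let $\rho$ be the supremum of $\limsup_k\|x_k-x_*\|^{2/k}$ over all runs with $\Gamma$-balanced weights on systems with at most $m$ independent rows and condition number at most $\kappa$. For fixed $\kappa,\Gamma$ and large $M$, we prove

$$1-\rho=\begin{cases}\Theta(1/\log M),&1<\kappa<\kappa_c,\ \ \Gamma\ge1,\\[2pt] \Theta(1/M),&\kappa>\kappa_c,\ \ \Gamma\ge\Gamma_0(\kappa).\end{cases}\tag{1.3}$$

One may take $\Gamma_0=1$ when $\kappa>1+\sqrt2$. Thus at $\theta=1$ the order $m$ given by (1.2) improves to $\log m$, and no further, for $1<\kappa<\kappa_c$. It cannot be improved for $\kappa>1+\sqrt2$.

The paper is organized as follows. Section 2 recalls the method and proves the upper bounds. Section 3 constructs the matching examples, and Section 4 concludes.

We write $q^{(i)}$ for the $i$th entry of a vector, $A^{(i)}$ for the $i$th row of $A$, and $A_{\mathcal I}$ for a row submatrix. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The condition number is $\operatorname{cond}(A)=\sigma_{\max}(A)/\sigma_{\min}(A)$, the ratio of the extreme nonzero singular values. Finally, $x_*=A^\dagger b$, $r_k=b-Ax_k$, $E_k=\|x_k-x_*\|^2$ and $a_i=\|A^{(i)}\|$.

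## 2 Convergence of the weighted average fast block Kaczmarz method

We first recall the method of [5]. Its weights satisfy $\omega_i^k\ge0$ and $\sum_i\omega_i^k=1$.

**Method 1** (WAFBK). Choose $x_0\in\mathcal R(A^T)$ and $\theta\in[0,1]$. While $r_k\ne0$:

1. Compute $\varepsilon_k=\theta\sum_i\omega_i^k\,|r_k^{(i)}|^2/a_i^2$.
2. Determine $\mathcal I_k=\{i:|r_k^{(i)}|^2\ge\varepsilon_ka_i^2\}$.
3. Let $\xi_k$ equal $r_k$ on $\mathcal I_k$ and zero elsewhere.
4. Update $x_{k+1}=x_k+\alpha_kA^T\xi_k$, where $\alpha_k=\|\xi_k\|^2/\|A^T\xi_k\|^2$.

If the method terminates, we keep the iterates constant afterwards. In this section, $A$ has full row rank, $\operatorname{cond}(A)\le\kappa$, and the weights are $\Gamma$-balanced.

**Remark 2.1.** The uniform weights $1/m$ of WAFBK_U are $1$-balanced. The non-uniform weights $a_i^2/\|A\|_F^2$ of WAFBK_NU are $\kappa^2$-balanced. The two rules coincide for unit rows. The residual and distance weights of [5] need not be balanced and are not covered.

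Scaling the whole system does not change the iterates. We may therefore assume that $G=AA^T$ has spectrum in $[\mu,1]$, where $\mu=\kappa^{-2}$. Then $\mu\le a_i^2\le1$, $\alpha_k\ge1$ and $E_k=r_k^TG^{-1}r_k\le\|r_k\|^2/\mu$. With $y_k=\alpha_k\xi_k$, we have

$$r_{k+1}=r_k-Gy_k,\qquad \Delta_k:=E_k-E_{k+1}=\alpha_k\|\xi_k\|^2\ge\|\xi_k\|^2.\tag{2.1}$$

We need two lemmas. The first shows that a step makes little progress only if almost all distances are close to the threshold. Its second assertion is the usual bulk estimate of adaptive methods; compare [3].

**Lemma 2.1.** Put $\Lambda=\Gamma\kappa^2$ and $\tau_k=\sqrt{\varepsilon_k}$. Let $z_k^{(i)}=\pm\tau_ka_i$ have the sign of $r_k^{(i)}$, with the plus sign if $r_k^{(i)}=0$. Then

$$\|r_k-z_k\|^2\le2\Lambda\Delta_k,\qquad \Delta_k\ge\frac{\mu E_k}{\Lambda M}.$$

*Proof.* Omit $k$ and write $r_i=r^{(i)}$. The numbers $\nu_i=\omega_i/a_i^2$ differ by a factor of at most $\Lambda$, and

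$$\sum_i\nu_i\tau^2a_i^2=\tau^2=\theta\sum_i\nu_ir_i^2.$$

Hence $\sum_{i\notin\mathcal I}\nu_i(\tau^2a_i^2-r_i^2)\le\sum_{i\in\mathcal I}\nu_ir_i^2$. All terms are nonnegative, so

$$\sum_{i\notin\mathcal I}(\tau^2a_i^2-r_i^2)\le\Lambda\|\xi\|^2.$$

The quantity $(|r_i|-\tau a_i)^2$ is at most $\tau^2a_i^2-r_i^2$ outside $\mathcal I$ and at most $r_i^2$ on $\mathcal I$. This proves the first assertion.

Next, $\sum_{i\notin\mathcal I}\nu_ir_i^2\le\tau^2$ gives $\|\xi\|^2\ge(1-\theta)\|r\|^2/\Lambda$. The set $\mathcal I$ contains a row of maximal distance, so also $\|\xi\|^2\ge\mu\|r\|^2/m$. Thus $\|\xi\|^2\ge\|r\|^2/(\Lambda M)$, and (2.1) completes the proof. □

The second lemma shows that, below $\kappa_c$, the progress made between two steps is either comparable to their own progress or a fixed fraction of the error.

**Lemma 2.2.** Let $\kappa<\kappa_c$. There is $\eta\in(0,1/2]$, depending only on $\kappa$ and $\Gamma$, such that whenever $p<q$ and $0<D:=E_p-E_q\le\eta E_p$,

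$$\max\{\Delta_p,\Delta_q\}>\eta D.$$

*Proof.* Suppose that $\Delta_p,\Delta_q\le\eta D$. We derive a contradiction for small $\eta$. All implied constants depend only on $\kappa$ and $\Gamma$. Note that $\Delta_k\le D$ for $p\le k\le q$.

*The threshold is almost constant.* By Lemma 2.1, for small $\eta$,

$$\tau_p\|A\|_F=\|z_p\|\ge\sqrt{\mu D/\eta}-\sqrt{2\Lambda D}\ge\tfrac12\sqrt{\mu D/\eta}.\tag{2.2}$$

Let $p<k\le q$, and assume inductively that $\tau_j\ge\tau_p/2$ for $p\le j<k$. The vector $Y=y_p+\dots+y_{k-1}$ satisfies

$$GY=r_p-r_k,\qquad Y^T(r_p+r_k)=E_p-E_k\ge0.\tag{2.3}$$

Every nonzero entry of $\xi_j$ satisfies $|\xi_j^{(i)}|\ge\tau_ja_i$. Therefore

$$\sum_ia_i|Y^{(i)}|\le\sum_{j=p}^{k-1}\frac{\Delta_j}{\tau_j}\le\frac{2D}{\tau_p}.$$

Since $|r_p^{(i)}|\le\tau_pa_i+|\xi_p^{(i)}|$, it follows from (2.3) that

$$\mu\|Y\|^2\le Y^TGY\le2Y^Tr_p\le4D+2\sqrt D\,\|Y\|.$$

Thus $\|Y\|$ and $\|r_p-r_k\|$ are $O(\sqrt D)$. Lemma 2.1 now gives $|\tau_k-\tau_p|\,\|A\|_F\le\|z_k-z_p\|=O(\sqrt D)$. By (2.2),

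$$\tau_k=(1+O(\sqrt\eta))\,\tau_p.\tag{2.4}$$

This closes the induction for small $\eta$. From now on take $k=q$.

*A row-by-row estimate.* The condition $\kappa<\kappa_c$ is equivalent to $2(1-\sqrt\mu)^2<\mu$. Let $\beta$ be the midpoint of these two numbers, and put

$$c_i=\sum_{j=p}^{q-1}\alpha_j|\xi_j^{(i)}|^2,\qquad \ell_i=\frac{\tau_p+\tau_q}{2}\,a_i.$$

Then $\sum_ic_i=D$. By (2.4) and $\alpha_j\ge1$,

$$\max\{\ell_i|Y^{(i)}|,\ \ell_i^2\}\le(1+O(\sqrt\eta))\,c_i\qquad\text{if }c_i>0.\tag{2.5}$$

The matrix $(G-\mu I)(I-G)$ is positive semidefinite. Together with (2.3), this yields

$$0\le(1+\mu)Y^T(r_p-r_q)-\|r_p-r_q\|^2-\mu\|Y\|^2+\beta\Big(Y^T(r_p+r_q)-\sum_ic_i\Big).$$

By Lemma 2.1 and our assumption, replacing $r_p,r_q$ by $z_p,z_q$ changes the right side by $O(\sqrt\eta D)$. Let $F_i$ be the contribution of row $i$ after this replacement. If $c_i=0$, then $Y^{(i)}=0$ and $F_i\le0$. If $c_i>0$, there are two cases.

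(a) The entries $z_p^{(i)},z_q^{(i)}$ have equal signs. Their sum has modulus $2\ell_i$, and their difference is $O(\sqrt\eta\,\ell_i)$. By (2.5),

$$F_i\le2\beta\ell_i|Y^{(i)}|-\mu|Y^{(i)}|^2-\beta c_i+O(\sqrt\eta)c_i\le\Big(\frac{\beta^2}\mu-\beta+O(\sqrt\eta)\Big)c_i.$$

(b) They have opposite signs, so the roles of the sum and the difference are exchanged. Using (2.5) and $4\ell_i^2+\mu|Y^{(i)}|^2\ge4\sqrt\mu\,\ell_i|Y^{(i)}|$, we get

$$\begin{aligned}F_i&\le2(1+\mu)\ell_i|Y^{(i)}|-4\ell_i^2-\mu|Y^{(i)}|^2-\beta c_i+O(\sqrt\eta)c_i\\&\le\big(2(1-\sqrt\mu)^2-\beta+O(\sqrt\eta)\big)c_i.\end{aligned}$$

Both leading constants are negative. Summing over $i$ gives $0\le(-c+O(\sqrt\eta))D$ for some $c=c(\kappa)>0$. This is false for small $\eta$. □

**Theorem 1.** Let $A$ have full row rank with $\operatorname{cond}(A)\le\kappa$, and let the weights be $\Gamma$-balanced. For every $\theta\in[0,1]$ and $x_0\in\mathcal R(A^T)$, the following estimates hold for all $k$.

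(1) For every $\kappa$,
$$E_{k+1}\le\Big(1-\frac1{\Gamma\kappa^4M}\Big)E_k.$$

(2) For $\kappa<\kappa_c$, there is $C=C(\kappa,\Gamma)$ such that
$$E_{k+j}\le\tfrac12E_k\qquad\text{whenever } j\ge C\log(2M).$$

*Proof.* Part (1) is contained in Lemma 2.1. For (2), we may take $k=0$ and $E_0>0$. Let $N$ be the last index with $E_N\ge(1-\eta)E_0$, and suppose $N\ge1$. Lemma 2.2 applies to all $0\le p<q<N$ and gives

$$\Delta_p+\dots+\Delta_q\le(1+1/\eta)\max\{\Delta_p,\Delta_q\}.$$

Deleting the larger end term of such a sum therefore divides it by at least $1+\eta$. Start from $\Delta_0+\dots+\Delta_{N-1}\le E_0/2$ and make $N-1$ deletions. The remaining term is at least $\mu E_0/(2\Lambda M)$ by Lemma 2.1. Hence

$$(1+\eta)^{N-1}\le\Lambda M/\mu.$$

So the squared error is multiplied by at most $1-\eta$ within $N+1=O(\log(2M))$ steps, which is also true when $N=0$. Repeating this $\lceil1/\eta\rceil$ times proves (2). □

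## 3 Worst-case examples

We now show that the orders in Theorem 1 and the constant $\kappa_c$ are optimal. We prescribe the residuals and fit a matrix to them, a device familiar from the analysis of GMRES [4]. In each example, a small block travels through a residual whose entries mostly have the same modulus.

Consider a finite set of *sites* with positive rational masses $\pi_i$ and inner product $\langle f,f'\rangle=\sum_i\pi_if^{(i)}f'^{(i)}$. Norms and adjoints on this space refer to this inner product. We identify each site with its indicator vector.

A *wave* consists of a positive definite self-adjoint operator $H$ and vectors $f_0,\dots,f_K$ with entries in $[-2,2]$ that satisfy two conditions.

- For $k<K$, the part $\xi_k$ of $f_k$ on $\{i:|f_k^{(i)}|>1\}$ is nonzero, and
$$f_{k+1}=f_k-Hy_k,\qquad y_k=\alpha_k\xi_k,\qquad\langle\xi_k,f_{k+1}\rangle=0.$$
- All entries of $f_K$ lie in $[-1,1]$.

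The orthogonality condition says that $\alpha_k=\langle\xi_k,\xi_k\rangle/\langle\xi_k,H\xi_k\rangle$, as in Method 1. Give each site a weight $g_i\in\{1,\Gamma\}$, and put

$$W=\sum_ig_i\pi_i,\qquad \sigma_k=\sum_ig_i\pi_i\big(|f_k^{(i)}|^2-1\big).$$

The next lemma turns a wave into a run that repeats forever.

**Lemma 3.1.** Fix $0<\mu<L<\kappa^2\mu$, $h>1$, $\sigma>0$ and a common denominator for the masses. There is a constant $C$, depending only on these data, with the following property. Suppose that a wave satisfies:

(i) The spectrum of $H$ lies in $[\mu,L]$. For $k<K$, we have $\sigma_k\ge\sigma$, and the nonzero entries of $\xi_k$ have modulus at least $h$.

(ii) For some $0<\lambda\le\frac1{16}\big(\frac{L-\mu}{L+\mu}\big)^2$ and $B\ge1$,
$$|\sigma_k|\le B,\qquad|\langle f_K-\lambda f_0,\ y_k+\dots+y_{K-1}\rangle|\le B\qquad(0\le k\le K).$$

If $M\ge CBW$, there is a nonsingular system with at most $m$ unit rows, condition number at most $\kappa$ and $b\ne0$, on which Method 1 from $x_0=0$ satisfies $r_{k+K+2}=\lambda r_k$ for all $k$. Its weights are independent of $k$ and, before normalization, belong to $\{1,\Gamma\}$.

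*Proof.* Multiply all masses by a fixed integer, so that they become integers and $\sigma_k\ge1$ for $k<K$. This changes $B$ and $W$ by a constant factor.

*Two additional sites.* Let $Q$ be the least even integer with $Q\ge C_1BW$, where $C_1$ is a large constant. Add two sites of mass $Q/2$ and weight $1$, and let $e_\pm=(1,\pm1)$ on them. Put $\gamma=(L+\mu)/2$, $c=f_K-\lambda f_0$ and

$$X=1+\frac{(\gamma+2)B}Q,\qquad X_k=X+\frac{\gamma\langle c,y_k+\dots+y_{K-1}\rangle}{XQ},\qquad\beta=\sqrt{\frac{\lambda X_0}X}.$$

Then $X_K=X$, $X_k\ge1$ and $\delta_k:=X_k^2-1=O(B/Q)$. For large $C_1$, we have $W\delta_k\le1/2$ and $\beta\le2\sqrt\lambda$. For $f$ supported on the old sites, define

$$\widetilde Hf=Hf+\frac{\gamma\langle c,f\rangle}{XQ}e_+,\qquad \widetilde He_+=\gamma\Big(e_+-\beta e_-+\frac cX\Big),\qquad \widetilde He_-=\gamma(e_--\beta e_+).$$

This operator is self-adjoint. Its new diagonal block has eigenvalues $\gamma(1\pm\beta)\in[\mu,L]$, and its off-diagonal block has norm at most $2\gamma\sqrt{W/Q}$. For large $C_1$, its spectrum therefore lies in a positive interval $J$ with midpoint $\gamma$ and endpoint ratio at most $\kappa^2$.

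*Realization by unit rows.* Replace each site $i$ by a group of $2\pi_i$ coordinates, each of weight $g_i$. Let $G$ act as $\widetilde H$ on vectors that are constant on the groups. On vectors supported in group $i$ with sum zero, let it act as the scalar

$$\gamma+\frac{\gamma-\widetilde H_{ii}}{2\pi_i-1}\in J.$$

Then $G$ is symmetric, its spectrum lies in $J$, and all its diagonal entries equal $\gamma$. So $A=(G/\gamma)^{1/2}$ has unit rows and $\operatorname{cond}(A)\le\kappa$. Take $b=f_0+X_0e_+$, and choose $C$ so that $M>4(W+Q)$. There are at most $2(W+Q)\le m$ rows.

*The run.* The weighted mean square of $f_k+X_ke_+$ is

$$S_k=X_k^2+\frac{\sigma_k-W\delta_k}{W+Q}=1+\frac{\sigma_k+Q\delta_k}{W+Q}.$$

For large $C_1$, we have $S_k\le\min\{h^2,2\}$. Since $1-\theta\le1/M$, it follows that $(1-\theta)S_k<1/(2(W+Q))$.

For $k<K$, we obtain $X_k^2<\theta S_k\le h^2$. The method therefore selects exactly the support of $\xi_k$ and uses the step $\alpha_k$. By induction, $r_k=f_k+X_ke_+$ for $k\le K$.

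At step $K$, we have $-B\le\sigma_K\le0$ and $Q\delta_K\ge4B$, so $1<\theta S_K\le X^2$. Only the two new sites are selected, and

$$r_{K+1}=\lambda f_0+\beta Xe_-.$$

The squared entries are now at most $4\lambda^2$ on the old sites and equal $\lambda X_0X\ge\lambda$ on the new ones. The new sites carry at least half of the weight, and $\theta>1/2$. The threshold is thus at least $\lambda/4>4\lambda^2$, and again only the new sites are selected. Consequently,

$$r_{K+2}=\lambda f_0+\beta^2Xe_+=\lambda r_0.$$

The residual iteration is homogeneous, so the cycle repeats. □

**Theorem 2.** Let $\kappa>1$. In each case below there are $C>0$ and $\lambda\in(0,1)$, depending only on $\kappa$, with the following property. Whenever $M\ge C$, there is a nonsingular system with at most $m$ unit rows, condition number at most $\kappa$ and $b\neq0$, on which Method 1 from $x_0=0$ satisfies $r_{k+K+2}=\lambda r_k$ for all $k$. The weights and the integer $K$ can be chosen as follows.

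(1) For every $\kappa>1$, the weights are uniform and $K\ge(\log M)/C$.

(2) For $\kappa>1+\sqrt2$, the weights are uniform and $K\ge M/C$.

(3) For $\kappa>\kappa_c$, the weights are fixed and take two values whose ratio is an integer $\Gamma_0(\kappa)$, and $K\ge M/C$.

We prove the three cases in turn. In formulas for finite waves, terms that refer to nonexistent sites are omitted.

### 3.1 Nearly orthogonal case

Choose an integer $q$ so large that $\mu=1-2/\sqrt q>0$ and $L=1+2/\sqrt q$ satisfy $L<\kappa^2\mu$. Put $h=1+1/q$. Take sites $u_1,\dots,u_K$, where $u_j$ has mass $q^j$ and weight $1$, and set

$$Hu_j=u_j-\frac1h\Big(u_{j-1}+\frac1qu_{j+1}\Big).$$

In orthonormal coordinates, $H$ is symmetric and tridiagonal, with diagonal $1$ and off-diagonal $-1/(h\sqrt q)$. Its spectrum lies in $[\mu,L]$.

Let $f_k$ equal $0$ at $u_k$, $h$ at $u_{k+1}$, and $1$ elsewhere. These vectors form a wave with $\alpha_k=1$, and

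$$\sigma_k\ge q^{k+1}(h^2-1)-q^k\ge1\qquad(k<K).$$

Condition (ii) holds with $B=4W$ and any fixed admissible $\lambda$. Since $W\le2q^K$, Lemma 3.1 allows $K$ of order $\log M$. This proves (1). □

### 3.2 Uniform weights above $1+\sqrt2$

Choose $0<\mu<2-\sqrt2$ and $L>2+\sqrt2$ with $L<\kappa^2\mu$. For a small rational $s>0$, put $h=1+s$ and $\nu=(1+s)/(1-s)$. For $1\le j\le K$, take a site $u_j$ of mass $\nu$ and a site $v_j$ of mass $1$, both of weight $1$. Set

$$\begin{aligned}hHu_j&=hu_j-v_j-s(u_{j-1}+u_{j+1}+v_{j+1}),\\ hHv_j&=(h+2)v_j-(u_j+su_{j-1})/\nu.\end{aligned}$$

This operator is self-adjoint. In orthonormal coordinates it differs by $O(s)$, uniformly in $K$, from a direct sum of copies of $\left(\begin{smallmatrix}1&-1\\-1&3\end{smallmatrix}\right)$. That matrix has eigenvalues $2\pm\sqrt2$, so the spectrum of $H$ lies in $[\mu,L]$ for small $s$.

Let $f_k$ take the following values on $(u_j,v_j)$:

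$$(1,-1)\ \ (j<k),\qquad(1/\nu,-1)\ \ (j=k),\qquad(h,h)\ \ (j=k+1),\qquad(1,1)\ \ (j>k+1).$$

Since $s(1+1/\nu)=1-1/\nu$, we have

$$hH(u_j+v_j)=(h-1/\nu)u_j+(h+1)v_j-s(u_{j+1}+v_{j+1})-(1-1/\nu)u_{j-1}.$$

Also, $(h,h)$ is orthogonal to $(1/\nu,-1)$. Hence the $f_k$ form a wave with $\alpha_k=1$. For $k<K$,

$$\sigma_k\ge(\nu+1)(h^2-1)-\Big(\nu-\frac1\nu\Big)=(\nu+1)\Big(2s+s^2-\frac{2s}{1+s}\Big)>0.$$

Take $\lambda=s$, which is admissible for small $s$. For $0<k<K-1$,

$$\langle f_K-\lambda f_0,y_k\rangle=h\big(\nu-1-s(\nu+1)\big)=0.$$

Thus $B=O(1)$ and $W=O(K)$, and Lemma 3.1 proves (2). □

### 3.3 Two-valued weights above $\kappa_c$

The two cases in the proof of Lemma 2.2 suggest the construction. Rows that keep their sign are selected once, with step $1$. Rows that change sign are selected twice, with steps close to $\kappa_c$. We couple them by a harmonic kernel whose antisymmetric part has small norm although its one-sided sums are of order one. This is the triangular truncation effect used for Gauss–Seidel type methods in [7, 8].

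*The operator.* Fix $0<\mu<\kappa_c^{-2}$ and $L>1$ with $L<\kappa^2\mu$. We choose, in this order, a rational $t\in(3/2,2)$ close to $\kappa_c$, a large integer $R$, and a small rational $s>0$. Put

$$T=2R+1,\qquad S=\sum_{j=1}^R\frac1j,\qquad\varphi_j=\frac1{jS},\qquad h=1+s,\qquad\nu=\frac{h(1+h^2)}{1-s},$$

$$p=\frac1{4t},\qquad d=1-hp,\qquad q=h^2-1+p+2hp-\nu s,\qquad a=\frac{hd-q}\nu.$$

As $s\to0$, the numbers $\nu,d,q,a$ tend to $2,\ 1-p,\ 3p,\ (1-4p)/2$. In particular, they are positive for small $s$.

For $i\in\mathbb Z$, take a site $u_i$ of mass $\nu$ and a site $v_i$ of mass $1/t$. Let $Z$ be the shift $e_i\mapsto e_{i+1}$ on $\ell^2(\mathbb Z)$, let $\top$ denote transposition, and put

$$\Phi=\sum_{j=1}^R\varphi_jZ^j,\qquad \Psi=p\Phi+q\Phi^\top+sZ+\nu sI+dZ^{-T}(\Phi-\Phi^\top).$$

With the $u$ sites listed first, define the self-adjoint operator

$$H=\frac1h\begin{pmatrix}hI-a(\Phi+\Phi^\top)&-\Psi^\top/(\nu t)\\[2pt]-\Psi&\big(hI+p(\Phi+\Phi^\top)\big)/t\end{pmatrix}.$$

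*The spectrum.* For $0<|\psi|\le\pi$, split the sum $\sum_{j\le R}e^{\mathrm ij\psi}/j$ at $j=1/|\psi|$. The first part has real part in $[0,S]$ and imaginary part of modulus at most $1$. Partial sums of $e^{\mathrm ij\psi}$ have modulus at most $\pi/|\psi|$, so summation by parts bounds the second part by $\pi$. Hence, at each frequency, the Fourier symbol of $\Phi$ is within $(1+\pi)/S$ of some $\chi\in[0,1]$. This also holds at $\psi=0$.

In orthonormal coordinates, the symbol of $H$ is therefore

$$(1-\chi)\begin{pmatrix}1&0\\0&1/t\end{pmatrix}+\frac\chi t\begin{pmatrix}1&-1/\sqrt{2t}\\-1/\sqrt{2t}&1+1/(2t)\end{pmatrix}+O(s+1/S),$$

with an absolute implied constant. The matrix multiplying $\chi$ has determinant $t^{-2}$ and trace $2/t+1/(2t^2)$. At $t=\kappa_c$, this trace equals $1+t^{-2}$, so the eigenvalues are $1$ and $\kappa_c^{-2}$. By convexity and continuity, our choices place the spectrum of $H$ in a compact subinterval of $(\mu,L)$.

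*The trajectory.* For each $l\in\mathbb Z$, let round $l$ consist of two updates $f\mapsto f-\alpha H\xi$:

$$\text{first }\ \xi=hv_l+h^2v_{l-T},\ \ \alpha=t;\qquad\text{then }\ \xi=hu_l,\ \ \alpha=1.\tag{3.1}$$

Each entry changes in finitely many rounds, and we give it the value $1$ before its first change. Table 1 lists all increments. There $1\le j\le R$, $s_1=s$, and $s_j=0$ for $j>1$.

**Table 1.** Increments at $v_i$ and $u_i$.

| Round | $v_i$, first update | $v_i$, second update | $u_i$, first update | $u_i$, second update |
|---|---|---|---|---|
| $i-T-j$ | $0$ | $0$ | $-d\varphi_j/\nu$ | $0$ |
| $i-T+j$ | $0$ | $0$ | $d\varphi_j/\nu$ | $0$ |
| $i-j$ | $-p\varphi_j$ | $p\varphi_j+s_j$ | $-a\varphi_j$ | $a\varphi_j$ |
| $i$ | $-h$ | $\nu s$ | $s$ | $-h$ |
| $i+j$ | $-p\varphi_j$ | $q\varphi_j$ | $((p+hd)\varphi_j+s_j)/\nu$ | $a\varphi_j$ |
| $i+T-j$ | $-hp\varphi_j$ | $d\varphi_j$ | $hq\varphi_j/\nu$ | $0$ |
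| $i+T$ | $-h^2$ | $0$ | $hs$ | $0$ |
| $i+T+j$ | $-hp\varphi_j$ | $-d\varphi_j$ | $h(p\varphi_j+s_j)/\nu$ | $0$ |

Recall that $\sum_j\varphi_j=1$. Take $s$ so small that $q+\nu s<1$ and $h^2-(d-hp)\varphi_1<1$.

The entry at $v_i$ stays in $[0,1]$ until it reaches $h$ at the end of round $i-1$. The next update sets it to zero. Through round $i+R$ it stays in $[-p,q+\nu s]$, and it ends that round at $q+\nu s-p=h^2-1+2hp$.

In each of the next $R$ rounds, this entry first falls and then rises, with net gain $(d-hp)\varphi_j>0$. By the choice of $s$, it stays in $[0,1)$ until the end of round $i+T-1$, when it reaches $h^2$. It is then set to zero and decreases to $-(hp+d)=-1$.

The entry at $u_i$ stays in $[0,1]$ before round $i$ and enters that round with value $1$. The first update raises it to $h$, and the second sets it to zero. Its remaining increments are nonnegative, and their sum is

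$$\frac{2hd+(h-1)q+h\nu s+(1+h)(p+s)}\nu=\frac{h+h^3+\nu s}\nu=1.$$

Thus each $\xi$ in (3.1) is exactly the part of the current vector with modulus greater than $1$. The next vector vanishes on the support of $\xi$.

*Truncation.* Let $N\ge T$. Keep rounds $0,\dots,N-1$ and the first update of round $N$, so that $K=2N+1$. Compress $H$ to the sites $u_i$ with $0\le i<N$ and $v_i$ with $-T\le i\le N$. These sites contain the supports of all retained updates, so their trajectories are unchanged. The only entry exceeding $1$ in modulus at time $K$ would be at $u_N$, which has been removed. We obtain a wave with the same spectral bounds.

Give these sites weight $1$. At any time only $O(R)$ of their entries differ from $\pm1$, so their contribution to $\sigma_k$ is bounded independently of $N$. Moreover, $\|(I+hZ^{-T})c\|\ge s\|c\|$ on $\ell^2(\mathbb Z)$. Hence, for all real $c_0,\dots,c_{K-1}$,

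$$\Big\|\sum_kc_ky_k\Big\|^2\ge s^2\sum_kc_k^2.\tag{3.2}$$

*Making $\sigma_k$ positive.* For a small rational $\zeta>0$, add sites $w_0,\dots,w_{K-1}$, where $w_k$ has mass $\zeta/\alpha_k$. On them, define

$$H'w_k=\frac{2w_k-w_{k-1}-w_{k+1}}{2\alpha_k},\qquad y_k'=2\alpha_kw_k.$$

The operator $H'$ is self-adjoint with norm at most $2$. Let $f'_k$ equal $0$ at $w_{k-1}$, $2$ at $w_k$, and $1$ elsewhere. Then $f'_{k+1}=f'_k-H'y'_k$.

Define a linear map $P$ by $Py_k=y'_k$, with $P=0$ on the orthogonal complement of the $y_k$. By (3.2), $\|P\|=O(\sqrt\zeta/s)$, uniformly in $N$. Put $V=(H'-I)P$ and

$$\widehat H=\begin{pmatrix}H-V^*P&V^*\\V&I\end{pmatrix}.$$

This operator is self-adjoint because $V^*P=P^*(H'-I)P$. It satisfies $\widehat H(y_k,y_k')=(Hy_k,H'y_k')$. It also differs from $H\oplus I$ by $O(\sqrt\zeta/s)$, so its spectrum lies in $[\mu,L]$ for small $\zeta$. The pairs $(f_k,f_k')$ thus form a wave for $\widehat H$, with the same steps $\alpha_k$.

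Give the new sites weight $\Gamma_0$. Since $1\le\alpha_k\le2$, they contribute at least $\Gamma_0\zeta(3/2-1)$ to $\sigma_k$ for $k<K$. A large integer $\Gamma_0$, independent of $N$, makes $\sigma_k\ge1$ for all $k<K$.

*Condition (ii).* In all but $O(R)$ rounds, every selected site has initial value $1$. Its final value is $-1$ if it is a $v$ site and $1$ otherwise. Such a round contributes

$$(1-\lambda)(\nu h+4\zeta)-(1+\lambda)(h+h^2)$$

to the inner product in (ii). This vanishes for

$$\lambda=\frac{\nu h+4\zeta-h-h^2}{\nu h+4\zeta+h+h^2}.$$

Since $\nu>1+h$, we have $0<\lambda=O(s+\zeta)$, so $\lambda$ is admissible for small $s$ and $\zeta$. Therefore $B=O(1)$ and $W=O(K)$, with constants depending only on $\kappa$. Lemma 3.1 proves (3). □

### 3.4 Convergence factors and the parameter θ

The runs in Theorem 2 have asymptotic convergence factor

$$\lambda^{2/(K+2)}\ge1-\frac{2\log(1/\lambda)}{K+2}.$$

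Together with Theorem 1, this proves (1.3).

For full row rank, fixed $\kappa,\Gamma$ and fixed $\theta<1$, the number of iterations per digit is bounded independently of $m$. As $\theta$ approaches $1$, its worst case grows like $\log(1/(1-\theta))$ in the first regime of (1.3) and like $1/(1-\theta)$ in the second. The growth stops when $1/(1-\theta)$ reaches $m$.

**Remark 3.1.** The constant $\kappa_c$ is also exactly critical for WAFBK_U itself if equations may be repeated a bounded number of times. Suppose that the distinct hyperplanes have independent normals and that each occurs at most $\Gamma$ times. Merge the copies of each hyperplane into one row whose squared norm is the sum of theirs. This preserves $A^TA$, the distances and the iterates, and it turns uniform weights into $\Gamma$-balanced ones. Theorem 1 therefore applies. Conversely, replace each equation of weight $\Gamma_0$ in Theorem 2(3) by $\Gamma_0$ copies scaled by $\Gamma_0^{-1/2}$. The resulting system has $2(W+Q)\le m$ rows, and WAFBK_U performs the same slow run on it.

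## 4 Conclusions

For full-row-rank systems and weights with bounded ratios, the worst-case number of WAFBK iterations per digit changes from order $\log M$ to order $M$ at the condition number $1+1/\sqrt2$. Above this value, the weight ratio in our examples depends on $\kappa$. All examples repeat exactly up to scaling, so the lower bounds hold for the asymptotic convergence factor.

For WAFBK_U and WAFBK_NU on independent rows, the order is $\log M$ when $1<\kappa<1+1/\sqrt2$ and $M$ when $\kappa>1+\sqrt2$. We have not determined their behavior between these values, nor the behavior of balanced weights at $\kappa=\kappa_c$.
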